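# NEARLY TIGHT EVALUATION COMPLEXITY OF UNCONSTRAINED PSEUDOMONOTONE VARIATIONAL INEQUALITIES ON HYPERBOLIC SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we bound what inertia, anchoring and adaptive step sizes can add to Tseng's method when the vector field is only pseudomonotone. Consider 1-Lipschitz pseudomonotone fields on the hyperbolic space $\mathbb H^m$ of curvature $-1$, with a zero within distance $R\ge1$ of the starting point. For all $m\ge2$ and all sufficiently small $\varepsilon$, every deterministic or randomized method needs
$$\Omega\big(R\min\{m,\ \varepsilon^{-2}/\log^2(1/\varepsilon)\}\big)$$
evaluations in the worst case to find a point where the field has norm at most $\varepsilon$. Conversely, $O(\min\{m(R+\log(1/\varepsilon)),\,R\varepsilon^{-2}\})$ evaluations suffice, also for common solutions with a nonexpansive fixed point problem. The second upper bound is attained by a Tseng iteration without inertia. In dimension $m\ge\varepsilon^{-2}$, that iteration is therefore optimal up to a factor $O(\log^2(1/\varepsilon))$.

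2020 *Mathematics Subject Classification.* 47H09, 49J40, 65K15, 68Q17.

*Key words and phrases.* variational inequality problem; pseudomonotone vector field; Tseng's method; hyperbolic space; lower complexity bound.

## 1. Introduction

Variational inequalities go back to Stampacchia [21], and Németh [18] formulated them on a Hadamard manifold $\mathbb M$. Given a closed convex set $C\subset\mathbb M$ and a vector field $F$, the problem is to find $p\in C$ with
$$\langle F(p),\exp_p^{-1}q\rangle\ge0,\quad\forall\,q\in C.\tag{1.1}$$
In the unconstrained case $C=\mathbb M$, the solutions are the zeros of $F$.

The standard explicit methods descend from those of Korpelevich [15] and Tseng [22]. Chen *et al.* [4] studied Tseng's method for pseudomonotone fields on Hadamard manifolds. Abass and Oyewole [1] added an inertial term, a viscosity term given by a contraction $f$, and a step size that may increase. Their aim is a solution of (1.1) that is also fixed by a nonexpansive mapping $S$.

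**Algorithm 1.1.** The inertial Tseng method of [1].

**Step 1:** Set $w^k=\exp_{x^k}(-\theta_k\exp_{x^k}^{-1}x^{k-1})$ and $y^k=P_C(\exp_{w^k}(-\alpha_kF(w^k)))$.

**Step 2:** Set $z^k=\exp_{y^k}\alpha_k(P_{y^k,w^k}F(w^k)-F(y^k))$.

**Step 3:** With prescribed weights, take $u^k$ on the geodesic $[z^k,Sz^k]$ and $x^{k+1}$ on $[f(x^k),u^k]$. Update $\alpha_k$ from the observed values of $F$.

The inertial term is included to speed up convergence, but [1] gives no rate. For *monotone* Lipschitz equations in Euclidean space, acceleration is possible: anchoring reaches $\|F(x)\|\le\varepsilon$ in $O(\varepsilon^{-1})$ evaluations, which is optimal [24]. For pseudomonotone problems the known dimension-free bound is $O(\varepsilon^{-2})$ [9]. We know of no published lower bound for this class beyond the order $\varepsilon^{-1}$ inherited from monotone problems. Rates for monotone problems on manifolds are given in [14, 25].

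Lower bounds that depend on curvature have been developed for geodesically convex minimization, starting with Hamilton and Moitra [13] and Criscitiello and Boumal [6]. The closest precedent for our dependence on dimension and radius is [7], where a cutting-planes game in $\mathbb H^m$ is shown to last $mR$ rounds up to logarithmic factors. Tight bounds for Lipschitz convex functions on hyperbolic space were obtained recently in [5, 23]. Neither the cuts of that game nor the subgradients of nonsmooth functions are required to form a Lipschitz vector field.

Motivated by these results, we ask how far any method can improve on Tseng's under the hypotheses of [1]. Take $C=\mathbb H^m$ with $m\ge2$, Lipschitz constant 1, a solution within distance $R\ge1$, and $\varepsilon$ below an absolute constant. Our contributions are the following.

(i) Every randomized method needs $\Omega(R\min\{m,\varepsilon^{-2}/\log^2(1/\varepsilon)\})$ evaluations, even when $S$ is the identity. The dimension needed for the second term does not grow with $R$.

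(ii) In every dimension, this is tight up to a factor $O(\log^2(1/\varepsilon))$. For $m\le1/(2\varepsilon)$ we obtain the exact order $m(R+\log(1/\varepsilon))$.

(iii) For $m\ge\varepsilon^{-2}$, no choice of parameters in Algorithm 1.1 improves the worst case of the plain Tseng iteration by more than a factor $O(\log^2(1/\varepsilon))$.

(iv) The lower bound also holds for resolvent evaluations, of which $O(R/\varepsilon)$ suffice for monotone fields. It has a Euclidean counterpart as well.

The construction hides a string of signs in nested convex sets, one coordinate at a time. This idea is due to Nemirovsky and Yudin [19], and its treatment as string guessing follows [3]. Interpolating nested convex sets by level sets is also a known device (see [2]). The new point is quantitative. Our sets are geodesically convex and hide of order $n$ signs per unit of distance, while their unit normals form an $O(\sqrt n\log(2n))$-Lipschitz field.

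## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $d$ and $\nabla$ for the Riemannian inner product, norm, distance and connection. Parallel transport from $x$ to $y$ is $P_{y,x}$, and $B(x,r)$ is a closed ball. Euclidean norms, including operator norms, are written $|\cdot|$, and Euclidean derivatives are $D$ and $D^2$. We use two models of $\mathbb H^m$.

**Space 1:** The half-space $\{x\in\mathbb R^m:x_m>0\}$ with metric $|dx|^2/x_m^2$. Here
$$\cosh d(x,y)=1+\frac{|x-y|^2}{2x_my_m},\qquad |x-y|\le y_m\big(e^{d(x,y)}-1\big).\tag{2.1}$$
If $\nu$ is a Euclidean unit field, then $X=x_m\nu$ is a hyperbolic unit field and $\nabla_vX=x_mD_v\nu-\nu_mv+(v\cdot\nu)e_m$. Hence
$$\|\nabla X\|\le2+x_m|D\nu|.\tag{2.2}$$

**Space 2:** The Klein ball with centre $o$. Hyperbolic half-spaces are the traces of Euclidean half-spaces. The ball $B(o,r)$ has Euclidean radius $\tanh r$, and inside it hyperbolic lengths are at most $\cosh^2r$ times Euclidean lengths.

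**Definition 2.1.** A vector field $F$ is

(i) *pseudomonotone* if $\langle F(x),\exp_x^{-1}y\rangle\ge0$ implies $\langle F(y),\exp_y^{-1}x\rangle\le0$;

(ii) *$L$-Lipschitz* if $\|P_{y,x}F(x)-F(y)\|\le L\,d(x,y)$ for all $x,y$.

A locally Lipschitz field with $\|\nabla F\|\le L$ almost everywhere is $L$-Lipschitz: integrate along almost every geodesic and use continuity. If $p$ is a zero of a pseudomonotone field, then
$$\langle F(y),\exp_y^{-1}p\rangle\le0,\quad\forall\,y.\tag{2.3}$$

**Definition 2.2.** Fix $o\in\mathbb H^m$ and $R,\varepsilon>0$. An *instance* is a 1-Lipschitz pseudomonotone field $F$ on $\mathbb H^m$ together with a nonexpansive map $S:\mathbb H^m\to\mathbb H^m$, such that $F(p)=0$ and $Sp=p$ for some $p\in B(o,R)$. An *$\varepsilon$-solution* is a point $x$ with $\|F(x)\|\le\varepsilon$ and $d(x,Sx)\le\varepsilon$. A *query* at $x$ returns $F(x)$ and $Sx$.

We denote by $N(m,R,\varepsilon)$ the least $N$ for which some randomized method, using at most $N$ adaptive queries, outputs an $\varepsilon$-solution of each instance with probability at least $2/3$. All other computation is free.

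By homogeneity, this number does not depend on $o$. For curvature $-\kappa$ and Lipschitz constant $L$, finding $\|F(x)\|\le\varepsilon$ reduces to this normalization by the substitution
$$(R,\varepsilon)\mapsto(\sqrt\kappa\,R,\ \sqrt\kappa\,\varepsilon/L).\tag{2.4}$$

For $1\le n<m$ we write $x=(\xi,\zeta)\in\mathbb R^n\times\mathbb R^{m-n}$, and $\mathbf e$ denotes the last basis vector of $\mathbb R^{m-n}$.

**Lemma 2.1.** *Let $A,\eta\ge0$, and suppose that $g(\xi)-A|\xi|^2$ is convex on $\mathbb R^n$. Then the sublevel sets of $g(\xi)+A|\zeta-\eta\mathbf e|^2$ in Space 1 are geodesically convex.*

*Proof.* The coordinates $z=(x_1,\dots,x_{m-1},|x|^2)$ map Space 1 onto the convex set $\{z_m>z_1^2+\dots+z_{m-1}^2\}$. Vertical planes and spheres centred on $\{x_m=0\}$ have affine equations in $z$, so geodesics become straight segments. The function in the statement equals
$$g(\xi)-A|\xi|^2+Az_m-2A\eta\,(z_m-z_1^2-\dots-z_{m-1}^2)^{1/2}+A\eta^2,$$
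which is convex in $z$. □

**Lemma 2.2.** *Let $K\subset\mathbb H^m$ be a closed convex domain with smooth boundary, whose principal curvatures are at most $\Lambda$, where $\Lambda\ge1$. Outside $K$, the field $X=\operatorname{grad}d(\cdot,K)$ is smooth up to $\partial K$ and satisfies $\|\nabla X\|\le\Lambda$.*

*Proof.* By convexity, the outer normal exponential map is a diffeomorphism from $\partial K\times[0,\infty)$ onto the complement of the interior of $K$. A principal curvature $\mu\in[0,\Lambda]$ becomes $(\mu+\tanh r)/(1+\mu\tanh r)\le\max\{1,\mu\}$ at distance $r$. These numbers and $0$ are the eigenvalues of the symmetric operator $\nabla X$. □

**Lemma 2.3.** [12] *A half-space whose boundary passes through the centroid of a convex body in $\mathbb R^m$ contains at most the fraction $1-1/e$ of its volume.*

## 3. Main result

In this section we construct the hard instances, prove the lower bound, and compare it with two methods. The construction is made in Space 1 under the following conditions.

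**Assumption 3.1.**

- (A1) $R>0$, and $n,J$ are integers with $1\le n<m$ and $J\ge1$.
- (A2) $0<\varepsilon\sqrt n\,\log(32n)\,\big(1+8^J/\sinh R\big)\le10^{-6}$.

**Construction 3.1.** Nested sets that encode a string of signs.

**Initialization:** Put
$$T=nJ,\qquad\lambda=2\log(32n),\qquad\eta=\frac{\sqrt n}{\sinh R},\qquad h=\sqrt n+8^J\eta,$$
and choose $\sigma\in\{-1,1\}^T$. Note that $6<\lambda\le7\sqrt n$ and $\varepsilon\lambda h\le2\cdot10^{-6}$.

**Step 1:** For $r\in\mathbb R$ and $v\in\mathbb R^{m-n}$, define
$$E(r)=2e^{-\lambda}\cosh(\lambda r),\qquad\psi(r,v)=E(r)+\frac1n\Big(r^2+\frac{|v|^2}{32n}-\frac12\Big).$$

**Step 2:** Define centres $\omega_0,\dots,\omega_J\in\mathbb R^n$ by $\omega_0=0$ and $\omega_{j,l}=\omega_{j-1,l}+2\cdot8^{-j}\sigma_{(j-1)n+l}$. Put
$$\psi_{j,l}(x)=2^{-j}\psi\big(8^j(\xi_l-\omega_{j,l}),\ 8^j(\zeta-\eta\mathbf e)\big).$$

**Step 3:** Put $\Phi_0=\sum_l\psi_{0,l}$. For $i=(j-1)n+k$ with $1\le j\le J$ and $1\le k\le n$, put
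$$\Phi_i=\sum_{l\le k}\psi_{j,l}+\sum_{l>k}\psi_{j-1,l}.$$
Define $\Phi_t$ for real $t\in[0,T]$ by piecewise linear interpolation.

**Step 4:** Let $K_t=\{x\in\mathbb H^m:\Phi_t(x)\le0\}$ for $0\le t\le T$, and $K_t=\{x:d(x,K_0)\le-t\}$ for $t<0$.

The functions $\Phi_t$ are smooth and convex on all of $\mathbb R^m$, and $\Phi_i$ depends only on $\sigma_1,\dots,\sigma_i$. In Lemmas 3.1–3.5, the indices $i,j,k$ are always related as in Step 3. The *coordinates of stage $j$* are
$$u=8^j(\xi-\omega_j),\qquad v=8^j(\zeta-\eta\mathbf e).$$
For $s=\pm1$ put $\tilde r=(r+2s)/8$ and $\tilde\psi_s(r,v)=2\psi(\tilde r,v/8)$. Then
$$2^j\psi_{j,l}=\psi(u_l,v),\qquad2^j\psi_{j-1,l}=\tilde\psi_s(u_l,v)\quad\text{with }s=\sigma_{(j-1)n+l}.\tag{3.1}$$

**Lemma 3.1.** *The function $\Delta_i=\Phi_i-\Phi_{i-1}$ is positive on $\mathbb R^m$, and $|D\Delta_i|\le24\lambda8^j\Delta_i$.*

*Proof.* By (3.1), it suffices to show that $\Delta=\psi-\tilde\psi_s$ is positive and that $|D\Delta|\le24\lambda\Delta$. We have
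$$\Delta=E(r)-2E(\tilde r)+\frac1n\Big(r^2-2\tilde r^2+\frac{31}{32}\cdot\frac{|v|^2}{32n}+\frac12\Big)$$
and $e^{\lambda(|r|-1)}<E(r)\le2e^{\lambda(|r|-1)}$.

If $|r|\le2$, then $|\tilde r|\le1/2$, so
$$E(\tilde r)\le2e^{-\lambda/2}=\frac1{16n}.\tag{3.2}$$
If $|r|\ge2$, then $|\tilde r|\le|r|-1$, so $E(\tilde r)\le2e^{-\lambda}E(r)$. In both cases $2E(\tilde r)\le E(r)/2+1/(8n)$. Also $2\tilde r^2\le r^2/16+1/4$. Therefore
$$\Delta\ge\frac Q8,\qquad\text{where }Q=E(r)+\frac1n\Big(1+r^2+\frac{|v|^2}{32n}\Big).$$
Since $|E'|\le\lambda E$,
$$|D\Delta|\le\lambda E(r)+\frac\lambda4E(\tilde r)+\frac1n\Big(2|r|+\frac{|\tilde r|}2+\frac{2|v|}{32n}\Big)\le(2\lambda+3)Q\le24\lambda\Delta.\qquad\square$$

**Lemma 3.2.** *In the coordinates of stage $j$, the following hold on $\mathbb R^m$.*

(i) *If $\Phi_{i-1}(x)\le0$, then $|u|\le10\sqrt n$, $|v|\le32\sqrt n$ and $x_m\le32h\,8^{-j}$.*

(ii) *If $\Phi_i(x)\le0$, then $|u_k|<1$.*

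(iii) *If $0\le t\le jn$, then $2^j\Phi_t\le-1/3$ at $(u,v)=(0,0)$.*

*Proof.* (i) Let $\tilde u=8^{j-1}(\xi-\omega_{j-1})$. By Lemma 3.1,
$$0\ge2^{j-1}\Phi_{(j-1)n}(x)\ge\frac{|\tilde u|^2}n+\frac{|v/8|^2}{32n}-\frac12.$$
Thus $|\tilde u|\le\sqrt n$ and $|v|\le32\sqrt n$. Now use $|u|\le8|\tilde u|+2\sqrt n$ and $x_m\le\eta+8^{-j}|v|$.

(ii) By (3.1), $2^j\Phi_i\ge E(u_k)-1$. Moreover $E(r)>1$ for $|r|\ge1$.

(iii) At this point $2^j\Phi_t\le2^j\Phi_{jn}=2ne^{-\lambda}-1/2\le-1/3$. □

Let $\Sigma_i=\{x\in\mathbb R^m:\Phi_{i-1}(x)\le0\le\Phi_i(x)\}$, and put
$$\tau=-\Phi_{i-1}/\Delta_i,\qquad G=D\Phi_{i-1}+\tau D\Delta_i.$$
A point $x\in\Sigma_i$ lies on the zero set of $\Phi_t$ for $t=i-1+\tau(x)$, and $G(x)=D\Phi_t(x)$. The next estimate controls the normal both along and across these zero sets.

**Lemma 3.3.** *On $\Sigma_i$ we have $G\ne0$, and $\nu=G/|G|$ satisfies $|D\nu|\le1500\lambda8^j$.*

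*Proof.* Fix $x\in\Sigma_i$ and the corresponding $t$. Regard $\Psi=2^j\Phi_t$ as a function of $(u,v)$. It is convex and vanishes at $x$. By Lemma 3.2, it is at most $-1/3$ at the origin, which is within distance $34\sqrt n$ of $x$ in these coordinates. Hence, at $x$,
$$|D\Psi|\ge\frac1{102\sqrt n}.\tag{3.3}$$

Put $\phi(r)=E(r)+r^2/n$ and $\tilde\phi(r)=2\phi(\tilde r)$. By (3.1),
$$\Psi=\sum_l\varphi_l(u_l)+A|v|^2+\text{const},\qquad0<A\le\frac1{32n},$$
where each $\varphi_l$ has the form $\varphi=\theta\phi+(1-\theta)\tilde\phi$ with $\theta\in[0,1]$.

From $\cosh\le|\sinh|+1$ we get
$$\phi''\le\lambda|E'|+2\lambda^2e^{-\lambda}+2/n\le\lambda|\phi'|+\lambda^2/n.$$
The chain rule then gives $\tilde\phi''\le\lambda|\tilde\phi'|+\lambda^2/n$.

If $|r|\ge2$, then $\phi'(r)$ and $\tilde\phi'(r)$ do not have opposite signs. If $|r|\le2$, then (3.2) gives $|\tilde\phi'(r)|\le\lambda/(2n)$. In both cases
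$$\theta|\phi'|+(1-\theta)|\tilde\phi'|\le|\varphi'|+\lambda/n,$$
so $0\le\varphi''\le\lambda|\varphi'|+2\lambda^2/n$. The Hessian of $\Psi$ is diagonal. Using $\lambda\le7\sqrt n$ and (3.3), we obtain at $x$
$$|D^2\Psi|\le\lambda|D\Psi|+2\lambda^2/n\le1429\lambda|D\Psi|.$$
In the original coordinates this reads $|D^2\Phi_t(x)|\le1429\lambda8^j|G(x)|$.

Differentiating $\Phi_{i-1}+\tau\Delta_i=0$ gives $D\tau=-G/\Delta_i$. Consequently, at $x$,
$$DG=D^2\Phi_t-\frac{D\Delta_i}{\Delta_i}\,G^{\mathsf T}.\tag{3.4}$$
By Lemma 3.1, $|D\nu|\le|DG|/|G|\le(1429+24)\lambda8^j$. □

*Remark* 3.1. Formula (3.4) explains the exponential profile. The normal turns at a rate governed by the logarithmic gradient of the gap $\Delta_i$. After rescaling, this gap must grow from order $1/n$ at the new centre to order 1 at unit distance. This costs the factor $\lambda$, which is the source of the logarithmic loss in our lower bound.

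We now define the field. For $(j-1)n\le t\le jn$, the coefficient of $|\zeta-\eta\mathbf e|^2$ in $\Phi_t$ is at most $32^{j-1}/n$, while $\partial_{\xi_l}^2\Phi_t\ge2\cdot32^{j-1}/n$ for every $l$. By Lemma 2.1, $K_t$ is geodesically convex. For $t<0$ it is convex because it is a neighbourhood of the convex set $K_0$.

Every $K_t$ has smooth boundary, and by Lemma 3.1 its interior contains $K_{t'}$ whenever $t'>t$. Each $x\notin K_T$ therefore lies on $\partial K_t$ for exactly one $t=t(x)<T$. Let $X(x)$ be the outer unit normal of that set at $x$, and put
$$F_\sigma(x)=\min\Big\{2\varepsilon,\ \tfrac12d(x,K_T)\Big\}\,X(x).\tag{3.5}$$
On $K_T$ put $F_\sigma=0$ and $t(x)=T$. As base point take $o=(0,\eta\cosh R\,\mathbf e)$, which does not depend on $\sigma$.

**Lemma 3.4.** *The field $F_\sigma$ is pseudomonotone and 1-Lipschitz on $\mathbb H^m$, and it has a zero in $B(o,R)$.*

*Proof.* For $x\notin K_T$, convexity gives $\langle X(x),\exp_x^{-1}q\rangle\le0$ for $q\in K_{t(x)}$, with strict inequality at interior points. Suppose that $\langle F_\sigma(x),\exp_x^{-1}y\rangle\ge0$. If $t(y)>t(x)$, then $x\notin K_T$ and $y$ is interior to $K_{t(x)}$, a contradiction. So $t(y)\le t(x)$, hence $x\in K_{t(y)}$ and $\langle F_\sigma(y),\exp_y^{-1}x\rangle\le0$. Thus $F_\sigma$ is pseudomonotone.

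On $\Sigma_i\cap\mathbb H^m$ we have $X=x_m\nu$. By (2.2) and Lemmas 3.2(i) and 3.3,
$$\|\nabla X\|\le2+48000\lambda h\le\Lambda:=5\cdot10^4\lambda h.$$
In particular, the principal curvatures of $\partial K_0$ are at most $\Lambda$, so Lemma 2.2 gives the same bound outside $K_0$. These finitely many pieces of $X$ are smooth up to their boundaries and agree on the hypersurfaces $\partial K_i$. Hence $F_\sigma$ is locally Lipschitz, and almost everywhere
$$\|\nabla F_\sigma\|\le\tfrac12+2\varepsilon\Lambda\le1.$$

Finally, $p=(\omega_J,\eta\mathbf e)$ lies in $K_T$ by Lemma 3.2(iii). Since $|\omega_J|\le\sqrt n=\eta\sinh R$, formula (2.1) gives
$$\cosh d(o,p)\le1+\frac{\sinh^2R+(\cosh R-1)^2}{2\cosh R}=\cosh R.\qquad\square$$

A point $x$ can be read as a sequence of guesses for the signs. Put $g_i(x)=1$ if $\xi_k\ge\omega_{j-1,k}$, and $g_i(x)=-1$ otherwise. This depends only on $x$ and $\sigma_1,\dots,\sigma_{i-1}$. Let $I(x)$ be the first $i$ with $g_i(x)\ne\sigma_i$, and let $I(x)=T+1$ if there is none.

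**Lemma 3.5.** *If $I(x)=i\le T$, then $\|F_\sigma\|=2\varepsilon$ on $B(x,2\varepsilon)$, and the restriction of $F_\sigma$ to this ball is determined by $\sigma_1,\dots,\sigma_i$.*

*Proof.* Suppose that $d(x,y)\le6\varepsilon$ for some $y\in K_i$. By (2.1) and Lemma 3.2(i),
$$|x-y|\le32h\,8^{-j}(e^{6\varepsilon}-1)<8^{-j}.$$
Lemma 3.2(ii), applied to $y$, then shows that the coordinate $\xi_k$ of $x$ satisfies $|\xi_k-\omega_{j,k}|<2\cdot8^{-j}$. So $\xi_k-\omega_{j-1,k}$ has sign $\sigma_i$, contrary to $I(x)=i$.

Hence every point of $B(x,2\varepsilon)$ is farther than $4\varepsilon$ from $K_i\supset K_T$, and $F_\sigma=2\varepsilon X$ there. Outside $K_i$, the field $X$ is defined by $\Phi_0,\dots,\Phi_i$ alone. □

**Theorem 3.1.** *Under Assumption 3.1, $N(m,R,\varepsilon)\ge nJ/5$. The bound holds for the instances $(F_\sigma,\mathrm{Id})$, even if a query at $x$ returns the whole restriction of $F_\sigma$ to $B(x,2\varepsilon)$.*

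*Proof.* Consider first a deterministic method with queries $x^1,\dots,x^N$ and output $x^{N+1}$. Put $M_0=0$ and $M_q=\max_{r\le q}I(x^r)$.

We claim that $M_1,\dots,M_q$ determine the first $\min\{M_q,T\}$ signs and the first $q$ answers. Assume this for $q-1$, so that $x^q$ is determined. If $M_q=M_{q-1}$, the required signs are already determined. Otherwise $I(x^q)=M_q$. We then recover the signs recursively: $\sigma_i=g_i(x^q)$ for $i<M_q$, and $\sigma_{M_q}=-g_{M_q}(x^q)$ if $M_q\le T$. In either case $I(x^q)\le M_q$, so the answer is determined, by Lemma 3.5 or because all signs are known. This proves the claim.

In particular, $(M_1,\dots,M_N)$ determines the output. If the output is an $\varepsilon$-solution, Lemma 3.5 gives $I(x^{N+1})=T+1$, and then the output determines $\sigma$. So the number of strings on which the method succeeds is at most the number of nondecreasing sequences of length $N$ in $\{1,\dots,T+1\}$. This number is
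$$\binom{N+T}N\le4^N(5/4)^{N+T}=5^N(5/4)^T.$$

For a randomized method, averaging over its random choices and over uniformly distributed $\sigma$ gives $2/3\le5^N(5/8)^T$. This forces $N\ge1$, and then $(8/5)^T\le(15/2)^N\le(8/5)^{5N}$. □

We turn to upper bounds. In Algorithm 1.1 with $C=\mathbb H^m$, remove the inertial and viscosity terms and fix the remaining parameters. Starting from $x^0=o$, this gives
$$\begin{aligned}y^k&=\exp_{x^k}\big(-\tfrac12F(x^k)\big),\\ z^k&=\exp_{y^k}\tfrac12\big(P_{y^k,x^k}F(x^k)-F(y^k)\big),\\ x^{k+1}&=\text{the midpoint of }[z^k,Sz^k].\end{aligned}\tag{3.6}$$
The first two lines coincide with the corrected extragradient step of [25]. We do not use [1, Lemma 3.2], because its proof relies on identities for $\exp^{-1}$ that fail in curved spaces (compare [16]). We argue directly instead.

**Lemma 3.6.** *Let $0<\varepsilon\le1$. For every instance, at most $64\varepsilon^{-2}\log\cosh R$ of the points $z^k$ in (3.6) fail to be $\varepsilon$-solutions.*

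*Proof.* Drop the index $k$. Let $p\in B(o,R)$ be a common solution and put $U=\cosh d(\cdot,p)$. Along a geodesic of speed $s$ we have $U''=s^2U$ and $|(\log U)'|\le s$. Put
$$a=\exp_y^{-1}x=\tfrac12P_{y,x}F(x),\qquad b=\exp_y^{-1}z=a-\tfrac12F(y).$$
The Lipschitz condition gives $\|b\|\le\|a\|/2$.

Let $V_a(t)=\log U(\exp_yta)$ and $V_b(t)=\log U(\exp_ytb)$, and put $W=V_a'-V_b'$. Since $\operatorname{grad}U(y)$ is a nonnegative multiple of $-\exp_y^{-1}p$, inequality (2.3) gives $W(0)\ge0$. Moreover,
$$W'=\|a\|^2-\|b\|^2-(V_a'+V_b')W.$$
This linear equation has a nonnegative forcing term, so $W\ge0$ on $[0,1]$. Hence $W'\ge\frac34\|a\|^2-\frac32\|a\|W$, and
$$\log U(x)-\log U(z)=\int_0^1W\,dt\ge\int_0^1\frac{\|a\|}2\big(1-e^{-3\|a\|t/2}\big)\,dt\ge0.$$
If $\|F(x)\|>\varepsilon/2$, then $\|a\|>\varepsilon/4$ and the last integrand is at least $\varepsilon^2t/32$. The decrease is then at least $\varepsilon^2/64$. Otherwise $\|F(z)\|\le\|F(x)\|+\|a\|+\|b\|\le\varepsilon$.

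For the midpoint $x^+$ of $[z,Sz]$, the equation for $U$ and the nonexpansiveness of $S$ give
$$U(x^+)=\frac{U(z)+U(Sz)}{2\cosh(d(z,Sz)/2)}\le\frac{U(z)}{\cosh(d(z,Sz)/2)}.$$
Also $\log\cosh(\varepsilon/2)\ge\varepsilon^2/64$. Thus $\log U(x^k)$ never increases, and it drops by at least $\varepsilon^2/64$ whenever $z^k$ is not an $\varepsilon$-solution. It is nonnegative and initially at most $\log\cosh R$. □

The next bound combines the classical centre of gravity method (see [19]) with the separating hyperplane of [10]. The passage to the Klein model follows [8].

**Lemma 3.7.** *If $\rho:=(\tanh R)/\varepsilon\ge1$, then $N(m,R,\varepsilon)\le1+6m\log(12\rho\cosh^4R)$.*

*Proof.* Let $p\in B(o,R)$ be a common solution, and suppose that $x$ is not an $\varepsilon$-solution. At most two queries give a half-space $H\ni p$ with $d(x,H)\ge\varepsilon/3$, as follows.

If $d(x,Sx)>\varepsilon$, take $H=\{q:d(q,Sx)\le d(q,x)\}$. Otherwise $\|F(x)\|>\varepsilon$. With $y$ and $a$ as in Lemma 3.6, take $H=\{q:\langle F(y),\exp_y^{-1}q\rangle\le0\}$, which contains $p$ by (2.3). Since $\|F(y)-2a\|\le\|a\|$, the angle between $F(y)$ and $a$ is at most $\pi/6$. Hence
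$$\sinh d(x,H)\ge\tfrac{\sqrt3}2\sinh\|a\|\ge\sinh(\varepsilon/3).$$

The function $d(\cdot,H)$ is convex. Its gradient at $x$ therefore defines a half-space that has $x$ on its boundary and contains $B(p,\varepsilon/3)$.

In Space 2, start from $B(o,2R)$. Query the Euclidean centroid of the current body, stop if it is an $\varepsilon$-solution, and otherwise cut by this half-space. The initial body has Euclidean radius $\tanh2R$. Every later body contains $B(p,\varepsilon/3)$, and hence a Euclidean ball of radius $\varepsilon/(3\cosh^22R)$. The ratio of these radii is at most $12\rho\cosh^4R$. By Lemma 2.3, there are at most $3m\log(12\rho\cosh^4R)$ cuts. □

**Theorem 3.2.** *There are absolute constants $c_1,c_2,\rho_0>0$ with the following property. If $m\ge2$, $R>0$ and $\rho=(\tanh R)/\varepsilon\ge\rho_0$, then*
$$c_1(1+R)\min\Big\{m,\frac{\rho^2}{\log^2\rho}\Big\}\le N(m,R,\varepsilon)\le c_2\min\big\{m(R+\log\rho),\ (1+R)\rho^2\big\}.\tag{3.7}$$
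*If in addition $m\le\rho$, then $N(m,R,\varepsilon)\ge c_1m(R+\log\rho)$. Both lower bounds hold with $S=\mathrm{Id}$ and with the stronger queries of Theorem 3.1.*

*Proof.* One iteration of (3.6), including the test of $z^k$, takes three queries. Also $\log\cosh R\le R\tanh R\le(1+R)\tanh^2R$. The upper bounds therefore follow from Lemmas 3.6 and 3.7.

For the lower bounds, put $c_0=10^{-6}$ and $b_n=\sqrt n\log(32n)$. Condition (A2) holds if $b_n(1+8^J/\cosh R)\le c_0\rho$. So, whenever $1\le n<m$ and $16b_n\le c_0\rho$, we may take
$$J=\Big\lfloor\log_8\frac{c_0\rho\cosh R}{2b_n}\Big\rfloor\ge1.$$
Theorem 3.1 gives
$$N(m,R,\varepsilon)\ge\frac n{10}\log_8\frac{c_0\rho\cosh R}{2b_n}\ge\frac n{10}\log_8(8\cosh R).\tag{3.8}$$

Choose $n=\min\{m-1,\lfloor(c_0\rho/(32\log\rho))^2\rfloor\}$. For large $\rho_0$ we have $n\ge1$ and $\log(32n)\le2\log\rho$, so $16b_n\le c_0\rho$. This proves the lower bound in (3.7).

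If $m\le\rho$, choose $n=m-1$. For large $\rho_0$ we have $2b_n\le c_0\rho^{2/3}$ and $\rho^{1/3}\ge8$. The first inequality in (3.8) then gives $N(m,R,\varepsilon)\ge\frac m{20}\log_8(\rho^{1/3}\cosh R)$, which is the remaining bound. □

*Remark* 3.2. The two sides of (3.7) always differ by a factor $O(\log^2\rho)$, uniformly in $m$ and $R$. They have the same order $mR$ when $R\ge\log\rho$ and $m\le\rho^2/\log^2\rho$. For $R\ge1$ we have $1/(2\varepsilon)\le\rho\le1/\varepsilon$, which gives the bounds stated in the introduction.

## 4. Examples

We give four applications. Throughout, $c$ denotes a positive absolute constant. In the first two examples $R\ge1$, $\varepsilon$ is sufficiently small, and $m\ge\varepsilon^{-2}$.

**Example 4.1.** Run Algorithm 1.1 from $o$ with $C=\mathbb H^m$ and $S=\mathrm{Id}$, using any contraction and any parameter rules fixed in advance. Every field $F_\sigma$ satisfies the hypotheses of [1]. An iteration uses two evaluations of the field, and a third tests $x^k$. By Theorem 3.2, there is a string $\sigma$ for which
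$$\|F_\sigma(x^k)\|>\varepsilon\qquad\text{for all }k\le\frac{cR}{\varepsilon^2\log^2(1/\varepsilon)}.$$
Iteration (3.6) succeeds on every instance within $1+64R/\varepsilon^2$ steps. So inertia, viscosity and adaptive steps together gain at most a factor $O(\log^2(1/\varepsilon))$ in the worst case over the plain iteration with known Lipschitz constant.

**Example 4.2.** Let a *resolvent query* at $x$ return the solutions $y$ of $F(y)=\exp_y^{-1}x$. For a continuous monotone field there is exactly one solution $J_Fx$, and $J_F$ is nonexpansive [17]. Its fixed points are the zeros of $F$, and $\|F(J_Fx)\|=d(x,J_Fx)$. Halpern's iteration anchored at $o$, with weights $\min\{1,2/k\}$, satisfies $d(x^{k-1},J_Fx^{k-1})\le8R/k$ (see [20] and [11, Theorem 4.11]). So $\lceil8R/\varepsilon\rceil$ resolvent queries suffice for monotone fields.

Since $\|F_\sigma\|\le2\varepsilon$, a resolvent query for $F_\sigma$ is answered by its restriction to $B(x,2\varepsilon)$. Pseudomonotone fields therefore need $cR\varepsilon^{-2}/\log^2(1/\varepsilon)$ resolvent queries.

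**Example 4.3.** No bound on the curvature is assumed in [1]. Fix $m\ge2$ and $n=m-1$, and let $c_0,b_n$ be as in the proof of Theorem 3.2. Suppose that $R/\varepsilon\ge6b_n/c_0$, and take constant curvature $-\kappa$ with $\sqrt\kappa=c_0/(2b_n\varepsilon)$.

After the substitution (2.4) with $L=1$, the radius is $R'=\sqrt\kappa R\ge3$ and the accuracy is $c_0/(2b_n)$. Since $2^{R'}\le\sinh R'$, condition (A2) holds with $J=\lfloor R'/3\rfloor$. On this manifold, Theorem 3.1 requires at least
$$c\,\frac{\sqrt m}{\log(32m)}\cdot\frac R\varepsilon$$
queries. Thus, even for surfaces, no bound that is logarithmic in $1/\varepsilon$ can hold uniformly in the curvature.

**Example 4.4.** The construction also works in $\mathbb R^m$. Take $J=1$, $\eta=0$ and $\varepsilon\le1/(48000\lambda)$. Define the sets $K_t$ and the field (3.5) in $\mathbb R^m$, using Euclidean distance.

These sets are convex. By Lemma 3.3, their unit normal has derivative at most $12000\lambda$ on each $\Sigma_i$. The same bound holds outside $K_0$, where a principal curvature $\mu$ becomes $\mu/(1+\mu r)$. So the proof of Lemma 3.4 gives a pseudomonotone 1-Lipschitz field with a zero at distance $\sqrt n/4$ from the origin. Lemma 3.5 holds because $6\varepsilon<1/8$, and the proof of Theorem 3.1 is unchanged.

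By scaling, $n/5$ queries are necessary whenever $n<m$ and $R/\varepsilon\ge12000\lambda\sqrt n$. For $m\ge2$ and sufficiently large $R/\varepsilon$, the Euclidean problem therefore needs
$$c\min\Big\{m,\ \frac{(R/\varepsilon)^2}{\log^2(R/\varepsilon)}\Big\}$$
queries.

## 5. Conclusion

We have determined the evaluation complexity of unconstrained Lipschitz pseudomonotone variational inequalities on hyperbolic space, with or without a nonexpansive fixed point condition. The result covers every dimension $m\ge2$, every radius and all sufficiently fine accuracies, up to a squared logarithm of the accuracy. In low dimension it gives the exact order. In high dimension the plain Tseng iteration is nearly optimal, and the acceleration available for monotone fields does not extend to pseudomonotone ones.

The lower bound applies to any method for the whole problem class of [1], but our upper bounds are proved only for $C=\mathbb H^m$. We have not determined whether the factor $\log^2\rho$ in (3.7) can be removed.
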